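# Shannon Capacity Governs the Global Minimization of Smoothed Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global minimization, from noisy function values, of the smoothed loss $\widetilde L(x)=\mathbb E_{u\sim\mu}L(x+u)$ that underlies one-point gradient estimators. The loss $L$ is only assumed to have a Lipschitz gradient. Existing guarantees in this generality are exponential in the dimension $d$. We show that the exponent is governed instead by the Shannon capacity $\kappa$ of the channel $x\mapsto x+u$. For every probing distribution $\mu$ of finite variance and every fixed relative accuracy, $\widetilde L$ can be globally minimized over a ball in time $d^{O(1+\kappa)}$. For product probing distributions, the capacity is exactly the exponential growth rate of the optimal number of evaluations. As a consequence, we obtain a polynomial-time approximation scheme for minimizing $L$ itself over a ball whenever the Hessian of its Laplacian is bounded in operator norm.

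## 1. Introduction

Derivative-free optimization is used when an objective is available only through a noisy simulation. A standard method evaluates the loss $L$ at a randomly perturbed point $x+u$ and multiplies the answer by the score of the perturbation. This gives an unbiased gradient of the smoothed loss $\widetilde L(x)=\mathbb E L(x+u)$. In evolution strategies and policy search, $\widetilde L$ is itself the objective.

Liu and Wang [15] allowed a general *probing distribution* $\mu$ for $u$ and inserted the resulting estimator into Langevin dynamics. Their aim was global minimization of smooth, dissipative, non-convex losses. Bounds of this kind involve a log-Sobolev constant at an inverse temperature of order at least $d$, and this constant can be exponential in $d$. Smoothing enters their analysis as a source of bias.

This leaves a basic question: how much easier does a given probing distribution make global optimization? Smoothing does not make the problem convex. The function $\widetilde L$ can have $d$ directions of negative curvature, as well as wells that local search does not find.

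We answer the question by viewing the probe as a communication channel with input $x$ and output $x+u$. Let $\kappa$ be its capacity under the power constraint $\mathbb E\|x\|^2\le R^2$. For minimization over the ball of radius $R$, we prove the following.

- **Time.** At any fixed relative accuracy, $\widetilde L$ can be globally minimized in time $d^{O(1+\kappa)}$ (Theorem 5.5). No product structure, symmetry or log-concavity of $\mu$ is needed. For $\mu=\mathcal N(0,s^2\mathrm{Id})$ we have $\kappa\le R^2/(2s^2)$ in every dimension.
- **Evaluations.** For product probing distributions, the optimal number of evaluations grows exponentially at exactly the rate given by the capacity (Theorem 5.6).
- **The original loss.** If $\nabla^2L$ and $\nabla^2\Delta L$ are bounded in operator norm, then $L$ itself admits a polynomial-time approximation scheme (Corollary 5.7).

The algorithm rests on a structural fact. After smoothing by a channel of small capacity, every function with a Lipschitz gradient is a quadratic plus a term whose gradient takes only polynomially many essentially different values.

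## 2. Related Work

Raginsky, Rakhlin and Telgarsky [22] gave finite-time global guarantees for Langevin dynamics under smoothness and dissipativity. Zeroth-order versions appear in [15], in Naldi et al. [18], and in Bruno and Lim [2], who work with the Gibbs measure of the smoothed loss. Their constants can be exponential in the inverse temperature. We take the model of [15] but none of its estimates. Its main theorem requires the dissipativity constant to exceed the smoothness constant, which cannot happen.

Without smoothing, exponentially many evaluations are necessary [19]. Known ways around this assume few negative eigenvalues in a quadratic problem [25], a low-dimensional active subspace [3], or local convexity along a continuation path [11]. Other methods smooth a nonlinear transform of the loss [12]. The closest structural results are in learning theory, where Gaussian smoothing of a bounded function leaves few influential directions [6, 7]. Our functions are unbounded, all $d$ directions can be influential, and $\mu$ is arbitrary. A chi-squared capacity of a policy set also appears in the regret bounds of Eldowa et al. [8].

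Several ingredients of our proofs come from earlier work. Enumerating short empirical averages is the method of Lipton, Markakis and Mehta [14], used with matrix concentration by Brandão and Harrow [1]. Measuring a function by the covering number of its gradients is due to Chatterjee and Dembo [4]. We use the mutual-information inequality of Russo and Zou [23] and Xu and Raginsky [26]. Truncated likelihood ratios are standard in channel simulation [10] and importance sampling [5]. Lemma 5.4 adapts the "hard case" of the trust-region problem [16], and our lower bound is a random-coding argument. The main new steps are Lemma 5.2, which converts capacity into a rank bound on differences of Hessians, and its use for global minimization.

## 3. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_R$ for the closed ball of radius $R$ about the origin. The law of $x+u$, with $u\sim\mu$, is $\mu_x$. Relative entropy is $\mathrm{KL}$ and mutual information is $I(\cdot\,;\cdot)$, both in nats. The letter $C$ denotes absolute constants.

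Time is counted in operations on real numbers. A query, a draw from a given distribution and an evaluation of a given density each count as one operation. An eigendecomposition costs $O(d^3)$.

## 4. Models and Algorithms

### 4.1. Smoothed Losses and the Probing Channel

A query at any $x\in\mathbb R^d$ returns

$$y(x)=L(x)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2), \tag{4.1}$$

with fresh noise and $\sigma\ge0$.

**Assumption 4.1** *The gradient of $L:\mathbb R^d\to\mathbb R$ is $T$-Lipschitz.*

Given $\eta\in(0,1]$, we seek $\widehat x\in B_R$ with

$$\widetilde L(\widehat x)\le\min_{B_R}\widetilde L+\eta TR^2,\qquad\text{where } \widetilde L(x)=\mathbb E_{u\sim\mu}L(x+u). \tag{4.2}$$

Under the dissipativity condition $\langle x,\nabla L(x)\rangle\ge a\|x\|^2-b$, all minimizers of $L$ lie in the ball with $R=\sqrt{b/a}$. We make no other use of dissipativity.

**Assumption 4.2** *The law $\mu$ has a finite second moment. We are given a probability law $Q$ and a number $\kappa$ such that*

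$$\int \mathrm{KL}(\mu_x\|Q)\,\pi(dx)\le\kappa\quad\text{for every law $\pi$ with }\int\|x\|^2\pi(dx)\le R^2. \tag{4.3}$$

*We can draw samples from $\mu$ and $Q$.*

Condition (4.3) implies $I(X;X+u)\le\kappa$ for every $X$ independent of $u$ with $\mathbb E\|X\|^2\le R^2$. Conversely, if the supremum of these mutual informations is finite, some $Q$ satisfies (4.3) with $\kappa$ equal to that supremum. This is Kemperman's theorem [13], [21, Chapter 5]. Thus the least admissible $\kappa$ is the Shannon capacity.

Let $w_x=d\mu_x/dQ$. Call $W\ge1$ a *$\delta$-level* if

$$\mu_x(w_x>W)\le\delta\qquad\text{for all }x\in B_R. \tag{4.4}$$

Since $\mathbb E_{\mu_x}(\log w_x)_+\le\kappa+1$, Markov's inequality shows that $e^{(1+\kappa)/\delta}$ is always a $\delta$-level. We only use levels that do not exceed this one. Finally, put

$$\Gamma=1+\frac{\sigma^2}{T^2R^4}+\frac{\mathbb E\|u\|^2}{R^2}.$$

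### 4.2. Global Search with Sampled Hessians

Replacing $L(x)$ by $L(Rx)/(TR^2)$ and $u$ by $u/R$, we may assume $T=R=1$. This leaves $\kappa$, $W$ and $\Gamma$ unchanged. Set

$$\alpha=\eta/3,\qquad \delta=10^{-4}\eta^3,\qquad t_0=\delta^2/d,\qquad \ell=\log_2(d/\delta^2).$$

Fix a $\delta$-level $W$ and define

$$q=\lceil128\delta^{-2}\log(100d)\rceil,\qquad n=\lceil2W\log(1/\delta)\rceil,\qquad k_0=\lceil32\kappa\ell/\delta^2\rceil,$$

$$M=n^q(13/\delta)^{k_0},\qquad m=3+\lceil8\alpha^{-2}\log(4M)\rceil.$$

We work with the slightly regularized functions

$$L_\circ=L*\mathcal N(0,t_0\mathrm{Id}),\qquad F(x)=\mathbb E L_\circ(x+u),\qquad H=\nabla^2F.$$

They satisfy $\|\nabla^2L_\circ\|\le1$, $\|H\|\le1$ and $\|\nabla F-\nabla\widetilde L\|\le\delta$. Lemma 5.1 below provides estimators $\widehat H(z)$ of $\nabla^2L_\circ(z)$ and $\widehat g$ of $\nabla\widetilde L(0)$.

For a $k$-dimensional subspace $V$, let $\mathcal G(V)$ consist of the points of $V\cap B_2$ whose coordinates in a fixed orthonormal basis are multiples of $\delta/\sqrt k$. Put $\mathcal G(\{0\})=\{0\}$. Rounding toward zero shows that $\mathcal G(V)$ is a $\delta$-net of $V\cap B_2$. A volume comparison gives $|\mathcal G(V)|\le(13/\delta)^k$.

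The algorithm has four steps, each using fresh randomness.

**Step 1 (quadratic model).** Compute $\widehat g$. If $\|\widehat g\|\ge2/\eta$, return $-\widehat g/\|\widehat g\|$. Otherwise, let $\widehat A$ be the average of $\widehat H(u_i)$ over $q$ independent $u_i\sim\mu$.

**Step 2 (list of gradients).** Draw $z_{ij}\sim Q$ independently for $i\le q$ and $j\le n$, and compute each $\widehat H(z_{ij})$. For every $(j_1,\dots,j_q)\in\{1,\dots,n\}^q$, form

$$\widehat E=\frac1q\sum_{i=1}^q\widehat H(z_{ij_i})-\widehat A.$$

Let $V$ be the span of the eigenvectors of $\widehat E$ with eigenvalues outside $[-9\delta,9\delta]$. If $\dim V>k_0$, replace $V$ by $\{0\}$. Let $\mathcal S$ be the union of the resulting sets $\mathcal G(V)$. Then $|\mathcal S|\le M$.

**Step 3 (candidates).** If $m\ge d$, the candidates are the projections of the points of $\mathcal G(\mathbb R^d)$ onto $B_1$.

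Otherwise, let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\widehat A$, and let $V_0$ be the span of the first $m$ eigenvectors. Let $\Pi$ be the orthogonal projection onto $V_0^\perp$, and put $\omega=\max\{0,-\lambda_m\}$. The candidates are the projections onto $B_1$ of

$$v_0-\big(\widehat A+(\omega+\theta)\mathrm{Id}\big)^{-1}\Pi(\widehat g+v), \tag{4.5}$$

where $v_0\in\mathcal G(V_0)$, $v\in\mathcal S$ and $\theta\in(\alpha+\delta\mathbb Z)\cap[\alpha,4/\alpha]$. The inverse is taken on $V_0^\perp$, where its norm is at most $1/\alpha$.

**Step 4 (selection).** Let $K$ be the number of candidates and $n'=\lceil16W\delta^{-2}\log(100K)\rceil$. For $i\le n'$, draw $z_i\sim Q$ and $\tau_i$ uniform on $[0,1]$, all independently. With $\bar w_x=w_x\mathbf 1\{w_x\le W\}$, return a candidate minimizing

$$\widehat F(x)=\langle\widehat g,x\rangle+\frac1{n'}\sum_{i=1}^{n'}(1-\tau_i)\,\bar w_{\tau_ix}(z_i)\,x^\top\widehat H(z_i)x. \tag{4.6}$$

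If $w_x$ cannot be evaluated, draw $z_i\sim\mu_{\tau_ix}$ separately for each candidate and replace the weights $\bar w$ by $1$.

## 5. Main Theory

We first state four lemmas, in the normalization $T=R=1$, and then the main theorems. Define

$$A=H(0),\qquad E(x)=\int_0^1H(\tau x)\,d\tau-A,\qquad r(x)=\nabla F(x)-\nabla F(0)-Ax=E(x)x.$$

Thus $r$ is the gradient of the non-quadratic part of $F$, and $\|r\|\le2$ on $B_1$.

**Lemma 5.1 (Estimators)** *Each of the following can be computed with at most $C\Gamma d^4\delta^{-6}$ queries.*

1. *For any given $z$, a symmetric matrix $\widehat H(z)$ with $\|\widehat H(z)\|\le2$ and $\mathbb E\|\widehat H(z)-\nabla^2L_\circ(z)\|\le\delta$.*
2. *A vector $\widehat g$ with $\|\widehat g-\nabla\widetilde L(0)\|\le\delta$ with probability at least $49/50$.*

The next lemma shows that the Hessian of $F$ changes only by matrices of low effective rank.

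**Lemma 5.2 (Rigidity of the Hessian)** *For every $x\in B_1$ and every orthogonal projection $P$ of rank $k$,*

$$\big|\operatorname{tr}P\,(H(x)-H(0))\big|\le4\sqrt{k\kappa\ell}. \tag{5.1}$$

*Consequently, $E(x)$ has at most $k_0$ eigenvalues outside $[-\delta,\delta]$.*

The exceptional eigenspace depends on $x$. The following lemma lists its possible positions.

**Lemma 5.3 (Few residual gradients)** *Fix $x\in B_1$ and a symmetric $\widehat A$ with $\|\widehat A-A\|\le2\delta$. With probability at least $49/50$, the list $\mathcal S$ contains a point within $18\delta$ of $r(x)$. Moreover, $r(B_1)$ contains a $36\delta$-net of itself with at most $2M$ points, and*

$$\log M\le C(1+\kappa)\delta^{-3}\log(2d). \tag{5.2}$$

**Lemma 5.4 (A good candidate)** *Fix $\widehat A$ and $\widehat g$ with $\|\widehat A-A\|\le2\delta$, $\|\widehat g-\nabla F(0)\|\le2\delta$ and $\|\widehat g\|<2/\eta$. With probability at least $49/50$, some candidate $x$ satisfies $F(x)\le\min_{B_1}F+2\alpha$.*

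We now return to general $T$ and $R$.

**Theorem 5.5** *Under Assumptions 4.1 and 4.2, the algorithm achieves (4.2) with probability at least $9/10$, in time at most*

$$\Gamma\,(2d)^{C(1+\kappa)/\eta^{12}}. \tag{5.3}$$

*If the likelihood ratios $w_x$ can be evaluated, it makes at most*

$$C\,\Gamma\,(1+\kappa)\,\eta^{-36}\,d^4\log(2d)\cdot W \tag{5.4}$$

*queries.*

The next theorem shows that capacity is the correct parameter. Let $\nu$ be a law on $\mathbb R$ with finite variance, and fix $p>0$, $T>0$ and $\sigma\ge0$. Take $\mu=\nu^{\otimes d}$ and $R^2=pd$. Let

$$c=\sup_{\mathbb EX^2\le p}I(X;X+U)\in[0,\infty],\qquad U\sim\nu\text{ independent of }X,$$

be the capacity per coordinate. Let $N(d,\eta)$ be the least number of queries with which some algorithm achieves (4.2) with probability at least $9/10$ for every $L$ satisfying Assumption 4.1. The algorithm may be randomized and adaptive, and its computation is unrestricted.

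**Theorem 5.6** *In this setting,*

$$\lim_{\eta\downarrow0}\liminf_{d\to\infty}\frac{\log N(d,\eta)}d=\lim_{\eta\downarrow0}\limsup_{d\to\infty}\frac{\log N(d,\eta)}d=c. \tag{5.5}$$

Finally, the smoothing can be removed when it changes the Hessian only slightly.

**Corollary 5.7** *Let $L\in C^4(\mathbb R^d)$ satisfy $\|\nabla^2L\|\le T$ and $\|\nabla^2\Delta L\|\le\Lambda$ everywhere. From the oracle (4.1), one can find $\widehat x\in B_R$ with*

$$L(\widehat x)\le\min_{B_R}L+3\eta TR^2$$

*with probability at least $4/5$, in time*

$$\Big(1+\frac{\sigma^2}{T^2R^4}\Big)(2d)^{C(1+\Lambda R^2/T)/\eta^{13}}.$$

*If $L$ is $(a,b)$-dissipative and $R\ge\sqrt{b/a}$, the minimum over $B_R$ is the global minimum over $\mathbb R^d$.*

All proofs are in Appendix B.

## 6. Discussions and Examples

### 6.1. Feasibility of Assumptions

**Losses covered by Corollary 5.7.** Consider

$$L(x)=\tfrac12x^\top Jx+\sum_i\varphi_i(\langle a_i,x\rangle),\qquad \|J\|\le1,\quad \sum_ia_ia_i^\top\preceq\mathrm{Id},\quad |\varphi_i''|,|\varphi_i''''|\le1.$$

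Here $T=2$. Also $\Lambda=1$, because $\nabla^2\Delta L=\sum_i\varphi_i''''\|a_i\|^2a_ia_i^\top$. Up to scaling, this class contains shifted and rotated Rastrigin functions. Its members can have $d$ directions of negative curvature and a Laplacian that varies by order $d$. The algorithm is not told $J$, $a_i$ or $\varphi_i$.

**The dependence on accuracy cannot be polynomial, unless NP $\subseteq$ BPP.** For a graph with clique number $k$, take Nesterov's cubic [20]

$$h(x,y)=-\sum_{\{i,j\}\text{ an edge}}x_ix_jy_{ij}.$$

By the Motzkin–Straus theorem [17], its minimum on the unit ball is $-\sqrt{2(1-1/k)/27}$. It is multilinear, so convolution with $\mathcal N(0,\mathrm{Id})$ leaves it unchanged. A smooth cutoff at radius $Cd$ gives $T\le d^{C}$ and changes the smoothed values on $B_1$ by at most $e^{-cd^2}$, for an absolute $c>0$. Hence (4.2) with inverse-polynomial $\eta$ determines $k$, although $\kappa\le1/2$.

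**The covering bound has the right form.** Take $R=1$, $s=k^{-1/2}$, $\mu=\mathcal N(0,s^2\mathrm{Id})$ and $L(x)=s^2\sum_i\cos(x_i/s)$. The capacity is at most $k/2$. If $x\in\{0,s\}^d$ has $k$ nonzero entries, then

$$\nabla\widetilde L(x)-\nabla^2\widetilde L(0)x=e^{-1/2}(1-\sin1)\,x.$$

For $k\le\sqrt d$, these vectors include $d^{\Omega(k)}$ points at constant mutual distance. So the product $\kappa\log d$ in (5.2) cannot be improved in general.

### 6.2. Examples of Probing Distribution

**Smooth scores and Laplace probes.** Suppose $\mu$ has density $e^{-\Phi}$, with $\nabla\Phi$ being $s^{-2}$-Lipschitz. Since $\mathbb E\nabla\Phi(u)=0$,

$$\mathrm{KL}(\mu_x\|\mu)=\mathbb E[\Phi(u+x)-\Phi(u)]\le\frac{\|x\|^2}{2s^2}.$$

Thus $Q=\mu$ and $\kappa=R^2/(2s^2)$ are admissible. The same holds for products of Laplace laws of scale $s$, because $|t|+e^{-|t|}-1\le t^2/2$. In these cases (5.3) is polynomial in $d$ and $\Gamma$ when $R/s$ and $\eta$ are fixed.

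**Gaussian probes.** Let $\mu=\mathcal N(0,s^2\mathrm{Id})$, $\varrho=R/s$ and $Q=\mathcal N(0,(s^2+R^2/d)\mathrm{Id})$. In units where $s=1$,

$$\log w_x(x+u)=\frac d2\log\Big(1+\frac{\varrho^2}d\Big)+\frac{\|x\|^2+2\langle x,u\rangle-\varrho^2\|u\|^2/d}{2(1+\varrho^2/d)}.$$

Taking expectations gives (4.3) with Shannon's formula

$$\kappa=\frac d2\log\Big(1+\frac{\varrho^2}{d}\Big).$$

For $x\in B_R$, the variance of $\log w_x$ under $\mu_x$ is at most $\varrho^2$. By Chebyshev's inequality, $\exp(\kappa+\varrho/\sqrt\delta)$ is a $\delta$-level.

This query exponent is also sharp when $1\ll\varrho^2\ll d$. Apply the lower-bound construction of Theorem 5.6 to the first $\lfloor\varrho^2/p\rfloor$ coordinates, with $p$ small. For each $\gamma>0$, it gives $\log N\ge(1-\gamma)\varrho^2/2$ at a sufficiently small fixed accuracy.

The polynomial regime uses wide probes, whose scale in each coordinate is comparable with $R$. At fixed accuracy, the running time remains subexponential as long as $\varrho^2=o(d/\log d)$.

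## 7. Conclusion

For any loss with a Lipschitz gradient, the capacity of the probing distribution replaces the dimension in the exponent of the cost of minimizing the smoothed loss. It gives the exact query exponent for product probes, and it bounds the exponent of the running time up to a factor $O(\log d)$ for all probes. We do not know whether this factor is needed, or whether a Langevin recursion can achieve a comparable bound. The powers of $\eta$ have not been optimized.

## Appendix A. Proof Sketch

Capacity is used twice. First, if the Hessian of $F$ changed in many directions, differences of $\nabla L$ would decode more information about a Gaussian input than the channel carries. This gives the rank bound. Second, a sample from any $\mu_x$ can be found among about $W$ samples from $Q$, and $O(\log d)$ samples determine an average Hessian in operator norm. Together these facts give a short list of residual gradients.

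The optimality condition then determines a near-minimizer from its residual gradient, apart from the directions of lowest curvature. We search $m$ of those directions exhaustively. This suffices because one of them is nearly orthogonal to every residual gradient.

We use three standard inequalities.

**(I) Information bound [23, 26].** Let $Y\sim\mathcal N(0,tP)$ for an orthogonal projection $P$, let $Z$ be any random variable, and let $\|D(Z)\|\le\beta$. Then

$$|\mathbb E\langle Y,D(Z)\rangle|\le\beta\sqrt{2t\,I(Y;Z)}.$$

Indeed, the Donsker–Varadhan inequality bounds $\lambda\mathbb E\langle Y,D(Z)\rangle$ by $I(Y;Z)+\lambda^2t\beta^2/2$ for every real $\lambda$.

**(II) Matrix Hoeffding inequality [24, Theorem 1.3].** The average of $q$ i.i.d. symmetric $d\times d$ matrices of norm at most $2$ is within $\delta$ of its mean, except with probability $2d\,e^{-q\delta^2/128}$. For our $q$, this is at most $1/50$.

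**(III) Spherical caps.** If $e$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\mathbb P(|\langle e,v\rangle|>t\|v\|)\le2e^{-kt^2/2}$.

## Appendix B. Proof of Main Results

### B.1. Proof of Lemma 5.1

We use the second-order analogue of the one-point estimators of [9, 15]. For $\xi\sim\mathcal N(0,\mathrm{Id})$, Gaussian integration by parts shows that

$$\frac{y(z+\sqrt{t_0}\xi)+y(z-\sqrt{t_0}\xi)-2y(z)}{2t_0}\,(\xi\xi^\top-\mathrm{Id})$$

has mean $\nabla^2L_\circ(z)$. The noiseless numerator has modulus at most $t_0\|\xi\|^2$, and its noise has variance $6\sigma^2$. The expected squared Frobenius norm is therefore at most

$$C(d^4+\sigma^2d^2/t_0^2)\le C\Gamma d^4\delta^{-4}.$$

Averaging $C\Gamma d^4\delta^{-6}$ copies gives expected error at most $\delta$. If the average has operator norm greater than $2$, replace it by zero. This decreases the operator-norm error, because $\|\nabla^2L_\circ(z)\|\le1$.

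For the second claim, use coordinatewise central differences with step $h=\delta/(10\sqrt d)$ at $u\sim\mu$. Without noise, the result is within $h\sqrt d/2=\delta/20$ of $\nabla L(u)$. The noise has total variance $d\sigma^2/(2h^2)$. The vector $\nabla L(u)$ has mean $\nabla\widetilde L(0)$ and total variance at most $\mathbb E\|u\|^2$. By Chebyshev's inequality, averaging $C\Gamma d^2\delta^{-4}$ independent copies suffices. Each copy costs $2d$ queries. ∎

### B.2. Proof of Lemma 5.2

Assume $k\ge1$. Put $t_j=2^jt_0$, and let $J$ be the largest integer with $kt_J\le1/2$. Since $kt_0\le\delta^2$, we have

$$J\ge0,\qquad t_J>\frac1{4k},\qquad J+1\le\ell.$$

Take independent variables

$$u\sim\mu,\qquad Y_\perp\sim\mathcal N(0,t_0(\mathrm{Id}-P)),\qquad Y_j\sim\mathcal N(0,t_jP)\quad(0\le j\le J).$$

Define

$$Z_j=u+Y_\perp+Y_0+\dots+Y_j,\qquad I_j=I(Y_j;Z_j).$$

The sum $S=Y_0+\dots+Y_J$ satisfies $\mathbb E\|S\|^2\le2kt_J\le1$. Independence, the chain rule and data processing give

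$$\sum_{j=0}^JI_j=\sum_{j=0}^JI(Y_j;Z_J\mid Y_{j+1},\dots,Y_J)=I(S;Z_J)\le I(S;S+u)\le\kappa. \tag{B.1}$$

For $x\in\mathbb R^d$, let

$$h_j(x)=\mathbb E\operatorname{tr}P\nabla^2L_\circ(x+Z_j-Y_\perp-Y_0).$$

In particular, $h_0(x)=\operatorname{tr}PH(x)$. The variable $Y_\perp+Y_0$ has exactly the Gaussian law used to define $L_\circ$. Hence

$$h_j(x)=\mathbb E\operatorname{tr}P\nabla^2L(x+Z_j),$$

where $\nabla^2L$ is the bounded weak Hessian. This expectation is well defined because $Z_j$ has a density.

Fix $x,x'\in\mathbb R^d$ and put $D(z)=\nabla L(x'+z)-\nabla L(x+z)$. This vector field is Lipschitz, and $\|D\|\le\|x'-x\|$. Gaussian integration by parts in $Y_j$ yields

$$t_j\big(h_j(x')-h_j(x)\big)=\mathbb E\langle Y_j,D(Z_j)\rangle.$$

By (I), the function $h_j$ is therefore $\sqrt{2I_j/t_j}$-Lipschitz on $\mathbb R^d$.

For $j<J$, we have $h_{j+1}(x)=\mathbb Eh_j(x+Y_{j+1})$ and $\mathbb E\|Y_{j+1}\|\le\sqrt{2kt_j}$. Thus

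$$|h_{j+1}(x)-h_j(x)|\le2\sqrt{kI_j}.$$

At the last scale, $|h_J(x)-h_J(0)|\le\sqrt{8kI_J}$ for $x\in B_1$. Telescoping at both $x$ and $0$, and then using Cauchy–Schwarz and (B.1), we obtain

$$|h_0(x)-h_0(0)|\le4\sqrt k\sum_{j=0}^J\sqrt{I_j}\le4\sqrt{k(J+1)\kappa}.$$

This proves (5.1).

By integration over $\tau$, the same bound holds for $|\operatorname{tr}PE(x)|$. Suppose $E(x)$ has $k$ eigenvalues greater than $\delta$, and let $P$ project onto their eigenspaces. Then $k\delta\le4\sqrt{k\kappa\ell}$, so $k\le16\kappa\ell/\delta^2$. The eigenvalues below $-\delta$ are treated in the same way. ∎

### B.3. Proof of Lemma 5.3

We exhibit a good choice of $(j_1,\dots,j_q)$, using auxiliary randomness that the algorithm does not need.

For each row $i$, draw $\tau_i$ uniformly from $[0,1]$. Mark $z_{ij}$ with probability $\bar w_{\tau_ix}(z_{ij})/W$, independently over $j$. Let $j_i$ be the first marked index, or $1$ if there is none.

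Condition on $\tau_i$. By (4.4), each index is marked with probability at least $(1-\delta)/W$. So the row has no marked index with probability at most $e^{-n/(2W)}\le\delta$. A marked point has the law $\mu_{\tau_ix}$ conditioned on $\{w_{\tau_ix}\le W\}$. Hence the law of $z_{ij_i}$ is within $2\delta$ of $\mu_{\tau_ix}$ in total variation.

The matrices $\widehat H(z_{ij_i})$ are i.i.d. over $i$. Their mean is within $5\delta$ of $\int_0^1H(\tau x)\,d\tau$: the total variation error contributes $4\delta$, and Lemma 5.1 contributes $\delta$. By (II), with probability at least $49/50$, this selection satisfies

$$\|\widehat E-E(x)\|\le5\delta+\delta+2\delta=8\delta.$$

On this event, Lemma 5.2 and Weyl's inequality show that $\widehat E$ has at most $k_0$ eigenvalues outside $[-9\delta,9\delta]$. The corresponding subspace $V$ is therefore retained, and

$$\operatorname{dist}(r(x),V)\le\operatorname{dist}(\widehat Ex,V)+8\delta\le17\delta.$$

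The projection of $r(x)$ onto $V$ has norm at most $2$, so it is within $\delta$ of $\mathcal G(V)$. This proves the first claim.

For the second claim, take any $N$ points of $r(B_1)$ whose mutual distances exceed $36\delta$, and run Step 2 with $\widehat A=A$. The expected number of these points within $18\delta$ of $\mathcal S$ is at least $49N/50$. Each element of $\mathcal S$ accounts for at most one of them. Hence $N\le2M$, and a maximal such set is the required net.

Finally, $\log W\le(1+\kappa)/\delta$. Thus both $q\log n$ and $k_0\log(13/\delta)$ are bounded by the right side of (5.2). ∎

### B.4. Proof of Lemma 5.4

On $B_1$ we have $\|\nabla F\|\le2/\eta+2\delta+1\le4/\alpha$. If $m\ge d$, the candidates form a $\delta$-net of $B_1$, and the claim follows. Assume $m<d$, and put

$$f(x)=F(x)-\langle\widehat g,x\rangle-\tfrac12x^\top\widehat Ax.$$

Then $\|\nabla f-r\|\le4\delta$ on $B_1$. Fix

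$$x^\circ\in\arg\min_{x\in B_1}\Big\{F(x)+\frac{\omega+\alpha}2\|x\|^2\Big\}.$$

This point does not depend on Step 2.

*A near-minimizer lies in $x^\circ+V_0$.* We claim that some $y\in V_0$ satisfies $x^\circ+y\in B_1$ and

$$F(x^\circ+y)\le F(x^\circ)-\frac\omega2(1-\|x^\circ\|^2)+\alpha+40\delta. \tag{B.2}$$

If $\omega=0$, take $y=0$.

If $\omega>0$, then $\widehat A\preceq-\omega\,\mathrm{Id}$ on $V_0$. Consider the subspace of $V_0$ orthogonal to both $x^\circ$ and $\widehat g+\widehat Ax^\circ$. Its dimension is at least $m-2$. The net in Lemma 5.3 has at most $2M$ points, each of norm at most $2$, and

$$4M\,e^{-(m-2)\alpha^2/8}<1.$$

By (III), this subspace contains a unit vector $e$ with $|\langle e,v\rangle|\le\alpha$ for every net point $v$. Consequently,

$$|\langle e,\nabla f(x)\rangle|\le\alpha+40\delta\qquad\text{for all }x\in B_1.$$

Take $y=\sqrt{1-\|x^\circ\|^2}\,e$. The segment from $x^\circ$ to $x^\circ+y$ lies in $B_1$. Along it, $f$ increases by at most $\alpha+40\delta$. The quadratic $F-f$ changes by $\frac12y^\top\widehat Ay\le-\frac\omega2\|y\|^2$. This proves (B.2).

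Combining (B.2) with the optimality of $x^\circ$, we get for every $x\in B_1$

$$F(x^\circ+y)\le F(x)+\frac{\omega+\alpha}2\|x\|^2-\frac\omega2+\alpha+40\delta\le F(x)+\frac32\alpha+40\delta. \tag{B.3}$$

*A candidate is close to this point.* The first-order optimality condition gives

$$\nabla F(x^\circ)+(\omega+\theta^\circ)x^\circ=0\qquad\text{for some }\theta^\circ\ge\alpha.$$

If $x^\circ$ is interior, we may take $\theta^\circ=\alpha$. Otherwise $\theta^\circ\le\|\nabla F(x^\circ)\|\le4/\alpha$. Choose a grid value $\theta$ within $\delta$ of $\theta^\circ$.

By Lemma 5.3, with probability at least $49/50$, some $v\in\mathcal S$ satisfies $\|v-\nabla f(x^\circ)\|\le22\delta$. Since $\Pi$ commutes with $\widehat A$,

$$\big\|(\widehat A+(\omega+\theta)\mathrm{Id})\Pi x^\circ+\Pi(\widehat g+v)\big\|\le23\delta.$$

So the $V_0^\perp$-component of (4.5) is within $23\delta/\alpha$ of $\Pi x^\circ=\Pi(x^\circ+y)$. Choose $v_0\in\mathcal G(V_0)$ within $\delta$ of the $V_0$-component of $x^\circ+y$.

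Projection onto $B_1$ is nonexpansive, so the resulting candidate is within $24\delta/\alpha$ of $x^\circ+y$. By (B.3), its excess value is at most

$$\tfrac32\alpha+40\delta+96\delta/\alpha^2\le2\alpha,$$

where we used $\delta=0.0027\alpha^3$ and $\alpha\le1/3$. ∎

### B.5. Proof of Theorem 5.5

With probability at least $49/50$, we have $\|\widehat g-\nabla\widetilde L(0)\|\le\delta$. Work on this event.

*Early return.* Suppose Step 1 returns $x=-\widehat g/\|\widehat g\|$. The function $\widetilde L-\langle\widehat g,\cdot\rangle$ is $2$-Lipschitz on $B_1$. For $x'\in B_1$, we also have $\langle\widehat g,x'-x\rangle\ge\frac12\|\widehat g\|\|x'-x\|^2$. Hence

$$\widetilde L(x)-\widetilde L(x')\le2\|x'-x\|-\tfrac12\|\widehat g\|\|x'-x\|^2\le\frac2{\|\widehat g\|}\le\eta.$$

*The remaining case.* By Lemma 5.1 and (II), $\|\widehat A-A\|\le2\delta$ except with probability $1/50$. Lemma 5.4 then supplies a good candidate, except with a further probability $1/50$.

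Condition on Steps 1–3. Taylor's formula gives

$$F(x)-F(0)=\langle\nabla F(0),x\rangle+\int_0^1(1-\tau)\,x^\top H(\tau x)x\,d\tau.$$

The mean of a summand in (4.6) is within $2\delta$ of the integral. Here truncation and Hessian estimation each contribute at most $\delta$. A summand has modulus at most $2W$ and second moment at most $4W$. By Bernstein's inequality, the average deviates from its mean by more than $\delta$ with probability at most

$$2e^{-n'\delta^2/(16W)}\le\frac1{50K}.$$

The same bounds hold for the variant with unit weights. The linear term contributes an error of at most $2\delta$. Thus, except with probability $1/50$, every candidate satisfies

$$|\widehat F(x)-F(x)+F(0)|\le5\delta.$$

The oscillation of $F-\widetilde L$ on $B_1$ is at most $2\delta$. The output therefore has excess value at most $2\alpha+12\delta\le\eta$. The total failure probability is at most $4/50$.

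*Cost.* By (5.2), $m\le C(1+\kappa)\eta^{-11}\log(2d)$. Therefore

$$K\le\frac{5M}{\alpha\delta}\Big(\frac{13}\delta\Big)^m\le(2d)^{C(1+\kappa)/\eta^{12}}.$$

The numbers $n^q$, $M$ and $n'$ obey bounds of the same form. Each grid can be enumerated in polynomial time per point. This proves (5.3).

When likelihood ratios are available, the number of Hessian estimates is

$$q+qn+n'\le CW(1+\kappa)\eta^{-18}\log(2d).$$

Multiplying by the cost in Lemma 5.1 gives (5.4). ∎

### B.6. Proof of Theorem 5.6

**Upper bound.** Assume $c<\infty$, and fix $\eta\in(0,1]$ and $\gamma>0$. Constants $C'$ below may depend on $\nu,p,\eta,\gamma$, but not on $d$.

Replace $\nu$ by $\nu'=\nu*\mathcal N(0,p\eta^2/16)$. This changes $\nabla\widetilde L$ by at most $\eta TR/4$. It is therefore enough to solve the new problem with accuracy $\eta/2$.

By data processing, the capacity of $\nu'$ is at most $c$. Let $Q_*$ be the scalar reference law given by Kemperman's theorem, and put

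$$Q_1=e^{-\gamma}Q_*+(1-e^{-\gamma})\,\mathrm{Cauchy},\qquad Q=Q_1^{\otimes d}.$$

Then $\mathrm{KL}(\nu'_a\|Q_1)\le\mathrm{KL}(\nu'_a\|Q_*)+\gamma$ for every $a\in\mathbb R$. Apply the scalar form of (4.3) to the average of the coordinate marginals of $\pi$. This shows that $Q$ satisfies (4.3) with $\kappa=d(c+\gamma)$.

Let $\iota_a=\log(d\nu'_a/dQ_1)$. Since $\nu'$ has a bounded density,

$$\iota_a(y)\le C'+\log(1+y^2)\le C'+|y|.$$

Also $\nu'_a(\iota_a<-t)\le e^{-t}$. Hence $\mathbb E_{\nu'_a}\iota_a^2\le C'(1+a^2)$.

For $x\in B_R$, the log-likelihood ratio $\log w_x$ is thus a sum of independent terms, with mean at most $d(c+\gamma)$ and variance at most $C'd$. By Chebyshev's inequality, $e^{d(c+2\gamma)}$ is a $\delta$-level for all large $d$. Since $\Gamma$ is bounded, (5.4) gives

$$\limsup_{d\to\infty}\frac{\log N(d,\eta)}d\le c+2\gamma.$$

Now let $\gamma\downarrow0$.

**Lower bound.** If $c=0$ there is nothing to prove. Otherwise fix $0<c'<c$.

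*A smooth test.* There is a finitely valued $X$ with $\mathbb EX^2<p$ and $I(X;X+U)>c'$. To obtain it, shrink and quantize a suitable input toward zero, and use lower semicontinuity of mutual information. Let $\pi$ be the law of $X$, put $Y=X+U$, and let $\pi(a\mid y)$ be the posterior.

For small $\gamma>0$, the functions

$$y\mapsto\log\big((1-\gamma)\pi(a\mid y)+\gamma\pi(a)\big)$$

are bounded. Approximate them in $L^1$ of the law of $Y$ by smooth compactly supported functions $h_a$, and set

$$\phi(a,y)=h_a(y)-\log\sum_{a'}e^{h_{a'}(y)}-\log\pi(a).$$

The first two $y$-derivatives of $\phi$ are bounded. The log-sum-exp map is Lipschitz, so for small enough $\gamma$ and good enough approximations,

$$\sum_a\pi(a)e^{\phi(a,y)}=1\quad\text{for all }y,\qquad c'':=\mathbb E\phi(X,Y)>c'. \tag{B.4}$$

*The hard losses.* Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,c']$ and equals $1$ on $[(c'+c'')/2,\infty)$. Draw $\mathbf X\sim\pi^{\otimes d}$ and define

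$$L_{\mathbf X}(y)=-\beta d\;\psi\Big(\frac1d\sum_{i=1}^d\phi(X_i,y_i)\Big).$$

Its Hessian is

$$-\beta\Big[\psi'\operatorname{diag}\big(\partial_y^2\phi(X_i,y_i)\big)+\frac{\psi''}d\,vv^\top\Big],\qquad v_i=\partial_y\phi(X_i,y_i).$$

So Assumption 4.1 holds for some $\beta>0$ independent of $d$.

By the law of large numbers, $\mathbb P(\mathbf X\in B_R)\to1$, and $\widetilde L_{\mathbf X}(\mathbf X)/(\beta d)\to-1$ in probability. On the other hand, (B.4) and Markov's inequality give, for each fixed $y$,

$$\mathbb P\big(L_{\mathbf X}(y)\ne0\big)\le e^{-c'd}. \tag{B.5}$$

*Comparison with the zero loss.* Run any $N$-query algorithm on the zero loss and on $L_{\mathbf X}$, with the same internal randomness and oracle noise. The queries and the output $\widehat x_0$ of the first run are independent of $\mathbf X$. By (B.5), the two runs coincide except with probability $Ne^{-c'd}$. The same bound gives

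$$\mathbb E\big|\widetilde L_{\mathbf X}(\widehat x_0)\big|\le\beta d\,e^{-c'd}.$$

Thus the algorithm has excess value at least $\beta d/2$ with probability at least $1-Ne^{-c'd}-o(1)$. If $\eta<\beta/(2Tp)$, success with probability $9/10$ forces $N\ge\frac12e^{c'd}$ for all large $d$. Letting $c'\uparrow c$ proves (5.5). ∎

### B.7. Proof of Corollary 5.7

Normalize $T=R=1$, so that $\Lambda$ becomes $\Lambda R^2/T$. Take $\mu=\mathcal N(0,s^2\mathrm{Id})$ with $s^2=\min\{1,2\eta/\Lambda\}$. By Section 6.2, Assumption 4.2 holds with $\kappa\le\frac12+\Lambda/(4\eta)$. Also $\mathbb E\|u\|^2\le d$.

For a unit vector $v$, the function $v^\top\nabla^2L\,v$ is bounded, and its Laplacian has modulus at most $\Lambda$. Dynkin's formula for Brownian motion gives

$$\|\nabla^2\widetilde L-\nabla^2L\|\le\Lambda s^2/2\le\eta.$$

Put $g_*=\nabla L(0)-\nabla\widetilde L(0)$. By Taylor's formula, the oscillation of $L-\widetilde L-\langle g_*,\cdot\rangle$ on $B_1$ is at most $\eta$.

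The proof of Lemma 5.1 uses only the second moment of the probing law. Apply it to $\mu$ and to the point mass at zero. This gives $\widehat g_*$ within $2\delta$ of $g_*$, with probability at least $48/50$.

Now apply Theorem 5.5 to $L'=L+\langle\widehat g_*,\cdot\rangle$, whose oracle we can simulate. The oscillation of $L-\widetilde{L'}$ on $B_1$ is at most $\eta+4\delta$. With probability at least $4/5$, the output therefore satisfies

$$L(\widehat x)-\min_{B_1}L\le2\eta+4\delta\le3\eta.$$

Substituting the bounds on $\kappa$ and $\Gamma$ into (5.3) gives the stated running time. ∎
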